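# Sharp rates and convergence of the iterates for the method of truncated codifferential on subanalytic problems, with application to cluster analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of truncated codifferential descent is studied for the sum of a max-function and a min-function with subanalytic $C^{1,1}$ data and a bounded level set. If the maximum is taken over finitely many functions, the values generated by the unmodified method approach their limit at the rate $O(1/k)$. No convexity or nondegeneracy is required. For a maximum of four polynomials on $\mathbb R^3$ this rate is attained and the iterates accumulate on a whole circle, both with exact line search and with the Armijo rule. For finite maxima and the Armijo rule, one additional trial point, computed from a hypodifferential rescaled by a factor of at most $\ln^2(k+3)$, makes the whole sequence converge to an inf-stationary point. The bound $\ln^{1/2}(k+3)$ does not suffice. Infinite maxima are also treated. For clustering with a Euclidean or polyhedral norm, the Armijo rule with unrestricted rescaling gives linear convergence to a local minimizer.

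**Key words:** codifferential, truncated codifferential, Łojasiewicz inequality, rate of convergence, cluster analysis.

## 1. Introduction

Given data $a^1,\dots,a^m\in\mathbb R^n$ and a norm $|\cdot|$, one can look for $p$ cluster centres by minimizing

$$f(x^1,\dots,x^p)=\sum_{i=1}^m\min_{l=1,\dots,p}|x^l-a^i|. \tag{1}$$

Motivated by this problem, Demyanov, Bagirov and Rubinov (2002), cited below as DBR, introduced a truncated version of the codifferential descent of Demyanov and Rubinov (1995). Their main result (DBR, Theorem 3.1) states that, with exact line search and a bounded level set, all limit points of the iterates are inf-stationary. It gives no rate and leaves open whether the iterates converge.

The closest later work is due to Dolgopolik. In Dolgopolik (2018) the convergence analysis is extended to Hilbert spaces, and a measure of nonstationarity is shown to tend to zero. Linear and quadratic rates are obtained there under additional assumptions, for a quadratic regularization of the method. Dolgopolik (2020) proves the rate $O(1/k)$ for a class of convex functions, and finite termination for piecewise affine functions.

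For other descent methods, convergence of the iterates has been derived from Łojasiewicz inequalities. This was done for smooth functions by Absil et al. (2005), for sequential convex programming and composite problems by Bolte and Pauwels (2016) and Pauwels (2016), and for a DC algorithm that finds directionally stationary points by Le Thi et al. (2026). Xu et al. (2026) develop such an analysis for approximate subgradients of weakly convex functions. Codifferential descent turns out to behave differently, because its guaranteed decrease involves the *square* of the linearization error.

We consider the sum of a max-function and a min-function with subanalytic $C^{1,1}$ data and a bounded level set. This is narrower than the abstract setting of DBR. It includes their principal class (a finite maximum plus a finite minimum) whenever the pieces are analytic, and it includes (1) for the usual norms. We prove the following.

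* For a finite maximum, the unmodified method satisfies $f(x_k)-\lim_j f(x_j)=O(1/k)$, with exact line search or with the Armijo rule. So the rate known in the convex case holds without convexity. It is sharp for both rules.
* For an infinite maximum the rate is $O(k^{-1/3-\varepsilon})$ for some $\varepsilon>0$. For the Armijo rule, $1/3$ cannot be increased.
* The iterates of the unmodified method need not converge under either rule, even for a maximum of four polynomials.
* For a finite maximum and the Armijo rule, convergence is restored by one additional trial point, computed after rescaling the hypodifferential by a factor of at most $S_k$. For nondecreasing $S_k$ it suffices that $\sum 1/(kS_k)<\infty$. Convergence can fail if $S_k^2=o(k)$ and $\sum1/(kS_k^2)=\infty$.

Section 2 fixes the setting. The method and the main theorem are given in Section 3, and the examples showing sharpness in Section 4. Section 5 treats the function (1), and Section 6 contains the conclusions.

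## 2. Codifferentiable and subanalytic functions

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm. Let

$$f=f_1+f_2,\qquad f_1(x)=\max_{\lambda\in\Lambda}(\lambda,\Phi(x)),\qquad f_2(x)=\min_{\gamma\in\Gamma}(\gamma,\Psi(x)),\qquad x\in\mathbb R^n, \tag{2}$$

and let $x_0$ be a starting point. The following is assumed throughout.

**(H)** The sets $\Lambda$ and $\Gamma$ are nonempty, compact, convex and subanalytic. The mappings $\Phi$ and $\Psi$ are subanalytic and have locally Lipschitz derivatives. The set $P=\{x\mid f(x)\le f(x_0)\}$ is bounded.

Analytic mappings and semialgebraic mappings are subanalytic. By a *finite maximum* we mean that $\Lambda$ is a polytope. If $\Lambda$ and $\Gamma$ are unit simplices, (2) is the function (8) of DBR. We call $\lambda$ or $\gamma$ *active* at $x$ if it attains the corresponding extremum in (2).

Put

$$\bar v(x,\lambda)=[(\lambda,\Phi(x))-f_1(x),\ \Phi'(x)^T\lambda],\qquad \bar w(x,\gamma)=[(\gamma,\Psi(x))-f_2(x),\ \Psi'(x)^T\gamma].$$

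The *complete codifferential* consists of the hypodifferential $\underline df(x)=\bar v(x,\Lambda)$ and the hyperdifferential $\overline df(x)=\bar w(x,\Gamma)$. Both are Hausdorff continuous in $x$. Their elements are written $[a,v]$ and $[\omega,w]$, so that $a\le0\le\omega$. A point $x$ is *inf-stationary* if

$$0\in\underline df(x)+[0,w]\qquad\forall\,[0,w]\in\overline df(x). \tag{3}$$

This is equivalent to nonnegativity of the directional derivative $f'(x,\cdot)$ (Demyanov and Rubinov, 1995).

Fix $\delta>0$. For each $x$ let $\Lambda_x\subset\Lambda$ and $\Gamma_x\subset\Gamma$ be closed convex sets containing every element that is active at some $y$ with $\|y-x\|<\delta$. The *truncated codifferential* consists of

$$\underline d_xf(x)=\bar v(x,\Lambda_x),\qquad \overline d_xf(x)=\bar w(x,\Gamma_x).$$

This covers the complete codifferential and the $(\epsilon,\mu)$-truncation of DBR. No regularity of $\Lambda_x$ and $\Gamma_x$ in $x$ is required.

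By (H) there is $K\ge1$ such that $\|[a+\omega,v+w]\|\le K$ for all elements of the complete codifferential at all $x\in P$. If $\|d\|<\delta$, the maximum defining $f_1(x+d)$ is attained on $\Lambda_x$. Taylor's formula therefore gives $L>0$ such that

$$f(x+d)\le f(x)+\max_{[a,v]\in\underline d_xf(x)}[a+\omega+(v+w,d)]+L\|d\|^2 \tag{4}$$

for $x\in P$, $\|d\|<\delta$ and $[\omega,w]\in\overline df(x)$.

Globally subanalytic sets and mappings will be called *definable*. The sets $\Lambda,\Gamma,P$ and the restrictions of $\Phi,\Psi$ and their derivatives to $P$ are definable. We use two standard facts (van den Dries and Miller, 1996; Bierstone and Milman, 1988).

**(D1)** Sets described by first-order formulas in definable data are definable. A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable family of nonempty sets has a definable selection.

**(D2)** For finitely many bounded definable functions $g$ on an interval $(0,r_0)$, there is an integer $\ell\ge3$ such that all the functions $t\mapsto g(t^\ell)$ extend analytically to $t=0$.

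## 3. A method of truncated codifferential descent with rescaling

We first need a Łojasiewicz inequality for codifferentials. Its general form is of the type used in the works cited in Section 1. The stronger form for polytopes is what yields the rate $1/k$. The proof differentiates along curves, as in the usual proof of the inequality of Bochnak and Łojasiewicz (1971). It also uses the finiteness of the set of exponents in a definable family (Miller, 1994).

PROPOSITION 3.1. *For every $f_*\in\mathbb R$ there are $b>0$, $\rho\in(0,1]$ and $\theta\in(1/2,1)$ with the following property. If $x\in P$ and $0<\Delta:=f(x)-f_*<\rho$, then*

$$|a|\ge b\Delta^{\tau}\quad\text{or}\quad\|v+w\|\ge b\Delta^\theta \tag{5}$$

*for all $[a,v]\in\underline df(x)$ and $[0,w]\in\overline df(x)$. Here $\tau=2\theta$ in general, and $\tau=1$ if $\Lambda$ is a polytope.*

*Proof.* Let $Z(r)$ be the compact set of triples $(x,\lambda,\gamma)\in P\times\Lambda\times\Gamma$ such that $f(x)=f_*+r$ and $\gamma$ is active at $x$. For such a triple put

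$$\nu=f_1(x)-(\lambda,\Phi(x))=|a|,\qquad z=\Phi'(x)^T\lambda+\Psi'(x)^T\gamma=v+w.$$

Along any differentiable curve of such triples we have

$$(\gamma'(t),\Psi(x(t)))=0, \tag{6}$$

because $u\mapsto(\gamma(u),\Psi(x(t)))$ is minimal at $u=t$.

*The general case.* By (D1) we may assume that $Z(r)\ne\emptyset$ for all small $r>0$, since otherwise there is nothing to prove. Select definably a minimizer of $\pi=\sqrt\nu+\|z\|$ on $Z(r)$. Substitute $r=t^\ell$ so that $x,\lambda,\gamma,\nu$ become analytic at $t=0$. Differentiating the identity $f_*+t^\ell=\nu+(\lambda,\Phi(x))+(\gamma,\Psi(x))$ and using (6), we get

$$\ell t^{\ell-1}=\nu'+(z,x')+(\lambda',\Phi(x)).$$

By analyticity, $\nu'=O(\nu/t)$ and $x'=O(1)$. For $0<h\le t/2$ we have $(\lambda(t\pm h)-\lambda(t),\Phi(x(t)))\le\nu(t)$, and hence

$$|(\lambda',\Phi(x))|\le\nu/h+O(h).$$

Taking $h=\min\{t/2,\sqrt\nu\}$, or letting $h\to0$ if $\nu=0$, bounds this term by $O(\nu/t+\sqrt\nu)$. Thus $t^{\ell-1}=O(\pi^2/t+\pi)$. It follows that $\pi\ge\mathrm{const}\cdot r^\theta$ with $\theta=1-1/\ell$, which gives (5) with $\tau=2\theta$.

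*The case of a polytope.* Passing to barycentric coordinates, which does not change $\underline df$, we may take $\Lambda$ to be a unit simplex. Then $\nu=\sum_i\lambda_ig_i$, where $g_i=f_1-\Phi_i\ge0$.

For $\beta\in(0,1]$ let $Z(\beta,r)$ be the subset of $Z(r)$ on which $\nu\le\beta r$. If for some $\beta$ this set is empty for all small $r$, the first inequality in (5) holds. Otherwise, for each $\beta$ it is nonempty for all small $r$. In that case select a minimizer of $\|z\|$ on $Z(\beta,r)$, definably in $(\beta,r)$.

For fixed $\beta$ and small $r$, differentiate in $r$ the identity

$$f_*+r=\sum_i\lambda_i\,(\Phi_i(x)+g_i(x))+(\gamma,\Psi(x)).$$

Since $\Phi_i+g_i=f_1$ and $\sum_i\lambda_i'=0$, relation (6) gives

$$1=(z,x')+\sum_i\lambda_ig_i', \tag{7}$$

where $g_i'$ is the derivative of $r\mapsto g_i(x(\beta,r))$.

By (D2), either $g_i=0$ for all small $r$, in which case we put $q_i(\beta)=0$, or $rg_i'/g_i$ has a rational limit $q_i(\beta)$ as $r\downarrow0$. The range of $q_i$ is definable and countable, so it is finite. Choose $q\ge1$ larger than all values of all the $q_i$, and fix $\beta=1/(2q)$. For small $r$,

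$$\sum_i\lambda_ig_i'\le q\nu/r\le1/2.$$

Now (7) gives $\|z\|\,\|x'\|\ge1/2$. By (D2), $\|x'\|=O(r^{-\theta})$ for some $\theta=1-1/\ell$. So $\|z\|\ge\mathrm{const}\cdot r^\theta$ on $Z(\beta,r)$, which gives (5) with $\tau=1$. □

We now define the trial points. Let $x\in P$, $\bar w=[\omega,w]\in\overline d_xf(x)$ and $s\ge1$. Denote by $[\eta,z]$ the point of least norm in the set

$$\{[sa+\omega,\ v+w]\mid[a,v]\in\underline d_xf(x)\},$$

and by $N=N(x,\bar w,s)$ its norm. The *trial point* is $x-\alpha z$. The step $\alpha$ is chosen by one of the two rules of DBR, where $c,\sigma\in(0,1)$ are fixed.

**(E)** $\alpha$ minimizes $f(x-\alpha z)$ over $\alpha\ge0$.

**(A)** $\alpha$ is the largest of $1,\sigma,\sigma^2,\dots$ such that $f(x-\alpha z)\le f(x)-c\alpha\|z\|^2$. If there is none, $\alpha=0$.

PROPOSITION 3.2. *There is $\kappa>0$, independent of $x\in P$, $\bar w$ and $s$, with the following property. Suppose that $\omega\le\kappa N^2$, and that $s=1$ or $sN\le1$. Then, under either rule,*

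$$D:=f(x)-f(x-\alpha z)\ge\kappa N^2.$$

*Proof.* In both cases $s|\eta|\le K$ and $\|z\|\le K$. The nearest point satisfies

$$\eta(sa+\omega)+(z,v+w)\ge N^2\qquad\forall\,[a,v]\in\underline d_xf(x). \tag{8}$$

As in DBR, this gives, for $\alpha\geq 0$,

$$a+\omega-\alpha(z,v+w)\le a(1+\alpha s\eta)+\omega(1+\alpha\eta)-\alpha N^2.$$

Hence, by (4),

$$f(x-\alpha z)\le f(x)+2\omega-\alpha N^2+L\alpha^2\|z\|^2\qquad\text{if }\alpha s|\eta|\le1,\ \alpha\|z\|<\delta. \tag{9}$$

Put $\delta_1=\min\{1,\delta\}$. Fix a power $\alpha_0$ of $\sigma$ with $\alpha_0K<\delta_1$ and $2L\alpha_0\le1-c$, and assume that $4\omega\le(1-c)\alpha_0N^2$. Then (9) gives

$$f(x-\alpha_0z)\le f(x)-c\alpha_0N^2.$$

This settles rule (E). It also shows that rule (A) returns some $\alpha\in[\alpha_0,1]$, for which $D\ge c\alpha\|z\|^2$.

If $N<\delta_1$, then (9) applies to this $\alpha$ and yields $\alpha N^2\le D+\alpha N^2/2+LD/c$. So $D\ge\alpha_0N^2/(2+2L/c)$.

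If $N\ge\delta_1$, apply (8) to an element with $a=0$. This gives $N^2\le K\omega+K\|z\|\le N^2/4+K\|z\|$. So $\|z\|\ge\delta_1N/(2K)$ and $D\ge c\alpha_0\delta_1^2N^2/(4K^2)$. □

Fix $\mu>0$, one of the two rules, and a nondecreasing sequence $S_k\in[1,\infty]$. The algorithm stops if $x_k$ is inf-stationary. Otherwise it proceeds as follows.

*Step 1.* Choose a subset $W_k$ of $\{[\omega,w]\in\overline d_{x_k}f(x_k)\mid\omega\le\mu\}$. It must contain every $\bar w(x_k,\gamma)$ with $\omega\le\mu$ for which $\gamma\in\Gamma_{x_k}$ is an extreme point of $\Gamma$. Form the trial points for all $\bar w\in W_k$, with $s=1$.

*Step 2.* Take an extreme point $\gamma_k$ of $\Gamma$ that is active at $x_k$. Put $[0,w_k]=\bar w(x_k,\gamma_k)$ and $N_k(s)=N(x_k,[0,w_k],s)$. Starting from $s=1$, double $s$ as long as

$$2s\le S_k\quad\text{and}\quad0<2sN_k(2s)\le1.$$

Call the final value $s_k$, and form the trial point for $[0,w_k]$ and $s_k$.

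*Step 3.* Take as $x_{k+1}$ a trial point whose decrease of $f$ is at least half the supremum of the decreases over all trial points.

The doubling terminates because

$$N_k(s)\le N_k(2s)\le2N_k(s). \tag{10}$$

For $S_k\equiv1$, Step 2 adds nothing, and we speak of the *unmodified method*. The algorithm of DBR is the unmodified method with the largest set $W_k$ and the best trial point. Their variants with the Armijo rule and with vertices only (DBR, Remarks 3.4 and 3.5) motivate the freedom left above.

We measure nonstationarity by

$$\chi_k=\max\{N(x_k,[0,w],1)\mid[0,w]\in\overline df(x_k)\},$$

which vanishes exactly when (3) holds at $x_k$. In the theorem below, $\varepsilon$ and the implied constants may depend on the problem and on the sequence.

THEOREM 3.1. *Let* (H) *hold and let the algorithm generate an infinite sequence $\{x_k\}$. Put $f_*=\lim f(x_k)$ and $\Delta_k=f(x_k)-f_*$. Then every limit point of $\{x_k\}$ is inf-stationary, and the following holds for some $\varepsilon>0$.*

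(a) *Let $\Lambda$ be a polytope. Under either rule,*

$$\Delta_{2k}=O\Big(\frac1{kS_k^2}+\frac1{k^{1+\varepsilon}}\Big).$$

*In particular, the unmodified method satisfies $\Delta_k=O(1/k)$ and $\min_{j\le k}\chi_j=O(1/k)$.*

(b) *Let $\Lambda$ be a polytope, let rule* (A) *be used, and let $\sum_{k\ge1}1/(kS_k)<\infty$. Then $\sum_k\|x_{k+1}-x_k\|<\infty$, so $\{x_k\}$ converges to an inf-stationary point.*

(c) *For arbitrary $\Lambda$, either rule and any $\{S_k\}$, we have $\Delta_k=O(k^{-1/3-\varepsilon})$. If rule* (A) *is used and $S_k\ge k$, then $\{x_k\}$ has finite length and converges to an inf-stationary point $x^*$, with $\|x_k-x^*\|=O(k^{-\varepsilon})$.*

*Proof.* Put $D_k=f(x_k)-f(x_{k+1})$. The iterates stay in the compact set $P$, so $\sum D_k<\infty$.

The elements active at $x_k$ form a face of $\Gamma$, and $N(x_k,\bar w(x_k,\gamma),1)$ is convex in $\gamma$. So $\chi_k$ is attained at an extreme point of $\Gamma$, and Proposition 3.2 gives

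$$D_k\ge\kappa\chi_k^2/2>0. \tag{11}$$

In particular, $\Delta_k>0$ for all $k$.

*Limit points.* This part follows DBR. Suppose that a subsequence tends to a point $x^*$ at which (3) fails. By convexity, (3) fails for $\bar w(x^*,\gamma^*)$ with some active extreme point $\gamma^*$. Along the subsequence, $\gamma^*\in\Gamma_{x_k}$ for large $k$, and the first coordinate of $\bar w(x_k,\gamma^*)$ tends to zero. So this element eventually lies in $W_k$. Moreover,

$$N(x_k,\bar w(x_k,\gamma^*),1)\ge\operatorname{dist}\big(0,\underline df(x_k)+\bar w(x_k,\gamma^*)\big),$$

and the right-hand side has a positive limit. Proposition 3.2 now contradicts $D_k\to0$.

*Decrease in one step.* We claim that, for some $\kappa_1>0$ and all large $k$,

$$D_k\ge\kappa_1\min\{S_k^2\Delta_k^{2\tau},\ \Delta_k^{2\theta}\}. \tag{12}$$

Let $N=N_k(s_k)$ be attained at $[a,v]$, so that $N^2=s_k^2a^2+\|v+w_k\|^2$. By construction $s_k=1$ or $s_kN\le1$, and hence $D_k\ge\kappa N^2/2$. For large $k$ the alternative (5) applies, and in particular $N>0$. So the doubling stopped for one of two reasons.

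If $2s_k>S_k$, then (5) gives $N\ge b\min\{S_k\Delta_k^\tau/2,\ \Delta_k^\theta\}$.

If $2s_kN_k(2s_k)>1$, then $s_kN>1/4$ by (10). Hence $|a|\le N/s_k\le4N^2$, and (5) gives $N^2\ge\min\{b\Delta_k^\tau/4,\ b^2\Delta_k^{2\theta}\}$.

Since $\tau\le2\theta$ and $\Delta_k\le1$, both cases give (12).

*Rates.* For $e>1$, convexity of $u\mapsto u^{1-e}$ gives

$$\Delta_{j+1}^{1-e}-\Delta_j^{1-e}\ge(e-1)\Delta_j^{-e}D_j>0.$$

For at least half of the indices $j\in[k,2k)$, the minimum in (12) is attained by the same term. Sum the last inequality over $[k,2k)$, with $e=2\tau$ or $e=2\theta$ accordingly. Since $S_j\ge S_k$, we obtain

$$\Delta_{2k}=O\big((kS_k^2)^{-1/(2\tau-1)}+k^{-1/(2\theta-1)}\big). \tag{13}$$

Here $2\theta-1<1$ and $2\tau-1<3$, while $2\tau-1=1$ for a polytope. This proves the bounds on $\Delta_k$ in (a) and (c). By (11), $\min_{k\le j<2k}\chi_j^2\le2\Delta_k/(\kappa k)$, which completes (a).

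*Length.* Under rule (A) we have $\alpha\le1$, so $\|x_{j+1}-x_j\|^2\le D_j/c$ whichever trial point is chosen. By the Cauchy–Schwarz inequality,

$$\sum_{j=2k}^{4k-1}\|x_{j+1}-x_j\|\le(2k\Delta_{2k}/c)^{1/2}. \tag{14}$$

For a polytope the right-hand side is $O(1/S_k+k^{-\varepsilon/2})$. This is summable over $k=2^i$ under the hypothesis of (b), because

$$\frac1{2S_{2^i}}\le\sum_{2^{i-1}<k\le2^i}\frac1{kS_k}.$$

For arbitrary $\Lambda$ and $S_k\ge k$, both terms of (13) are $O(k^{-1-2\varepsilon})$, after decreasing $\varepsilon$ if necessary. Then (14) is $O(k^{-\varepsilon})$, and summation over dyadic blocks completes (c). □

REMARK 3.1. Step 2 costs one line search and at most $\log_2S_k$ additional nearest-point problems. The choice $S_k=\ln^2(k+3)$ satisfies (b) and needs $O(\ln\ln k)$ such problems.

REMARK 3.2. The proof uses (5) only for $x=x_k$, $w=w_k$ and large $k$. The derivation of (12) is also valid for $\tau=1$ and $\theta=1/2$.

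## 4. Examples

The first example shows that the rate $1/k$ in Theorem 3.1(a) is exact, and that part (b) is false for the unmodified method.

PROBLEM 4.1. Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. For $x=(\xi,t)$ put

$$q=\frac{|\xi|^2-1}2,\qquad y=q+it.$$

With $M=400$ and $|\zeta|_1=|\operatorname{Re}\zeta|+|\operatorname{Im}\zeta|$, let

$$f(x)=M|\xi y|_1+M|y|^2+10t.$$

This is the maximum of the four quartic polynomials $M\operatorname{Re}(\bar e\xi y)+M|y|^2+10t$, where $e=\pm1\pm i$. We use this representation, with $f_2=0$.

Since $|\xi|+|q|\ge1/2$, we have $f\ge190|y|$. So (H) holds, $\min f=0$, and the minimizers form the circle $T=\{y=0\}$. Let

$$C=\{x\mid q>0,\ -\pi/12\le\arg y\le0\}.$$

THEOREM 4.1. *Apply the algorithm to Problem 4.1 in one of two ways:*

(i) *with rule* (E) *and $S_k\equiv1$;*

(ii) *with rule* (A) *and finite $S_k$ such that $S_k^2=o(k)$ and $\sum_{k\ge1}1/(kS_k^2)=\infty$.*

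*Then there is $\rho>0$ such that, for every $x_0\in C$ with $f(x_0)<\rho$, the sequence $\{x_k\}$ is infinite and its set of limit points is the whole circle $T$. If $\{S_k\}$ is bounded, then $kf(x_k)$ stays between two positive constants for $k\ge1$.*

Case (ii) includes $S_k\equiv1$ and $S_k=\ln^{1/2}(k+3)$. The set of admissible starting points has nonempty interior.

*Proof.* We first analyse one trial step from a point $x\in C$ with scale $s\ge1$, where $s=1$ in case (i). The symbols $O$ and $o$ are uniform as $s^2q\to0$. On $C$ we have $|y|\le1.04q$ and $|t|\le0.27q$. So, for small $q$,

$$397q\le f(x)\le600q. \tag{15}$$

*The direction.* All four polynomials are active on $T$, so nothing is truncated near $T$. The hypodifferential consists of the points $[-\nu,z]$ indexed by $\lambda\in[-M,M]^2\subset\mathbb C$, where

$$\nu=M|\xi y|_1-\operatorname{Re}(\bar\lambda\xi y),\qquad z=\nabla\big(\operatorname{Re}(\bar\lambda\xi y)+M|y|^2+10t\big).$$

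Write a vector of $\mathbb C\times\mathbb R$ as $d=(\xi u,\dot t)$. The derivative of $y$ along $d$ is $\dot y=|\xi|^2\operatorname{Re}u+i\dot t$, and that of $\xi y$ is $\xi(uy+\dot y)$. Substituting $\bar\lambda\xi=10i+\beta$, we find

$$\nu=M|\xi y|_1+10t-\operatorname{Re}(\beta y),\qquad (z,d)=\operatorname{Re}\big((\beta+2M\bar y)\dot y\big)+\operatorname{Re}\big((10i+\beta)yu\big). \tag{16}$$

Minimize the nonnegative quadratic function $s^2\nu^2+\|z\|^2$ over all $\lambda\in\mathbb C$. Comparison with $\beta=0$ shows that $\|z\|=O(sq)$ at a minimizer. If $\beta\ne0$, use (16) with $u$ real and $\dot y=\bar\beta/|\beta|$. This gives $|\beta|=O(sq)+O(q|\beta|)$, so $\beta=o(1)$.

Consequently $|\lambda|=10+o(1)<M$. The unconstrained minimizer is therefore admissible and gives the required nearest point. Also $\nu=f(x)+o(q)$.

From now on let $d=-z=(\xi u,\dot t)$. Stationarity with respect to $\lambda$ says that the derivative of $\xi y$ along $z$ equals $s^2\nu\,\xi y$. That is,

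$$\dot y=-(s^2\nu+u)y.$$

Since $u=O(sq)$, we get $\dot y=o(q)$, so $\operatorname{Re}u$ and $\dot t$ are $o(q)$. Applying (16) to the vector $(i\xi,0)$ gives $-|\xi|^2\operatorname{Im}u=-10q+o(q)$. Thus

$$u=10iq+o(q),\qquad\|z\|=10q+o(q).$$

In particular, $x$ is not inf-stationary. At the point $x+\alpha d$ we have, exactly,

$$\xi(\alpha)=\xi(1+\alpha u),\qquad y(\alpha)=(1-\alpha s^2\nu-\alpha u)y+\alpha^2Q, \tag{17}$$

where $Q=|\xi|^2|u|^2/2=(50+o(1))q^2$.

*The step size.* In case (ii) only $\alpha\le1$ occurs. In case (i), the inequality $f(x+\alpha d)\le f(x)$ forces $y(\alpha)=O(q)$, and (17) then gives $\alpha=O(q^{-1/2})$. In both of these ranges $\alpha s^2q=o(1)$ and $y(\alpha)=O(q)$. So (17) yields

$$\begin{aligned}
\xi(\alpha)y(\alpha)&=(1-\alpha s^2\nu)\xi y+\alpha^2Q\xi+o(\alpha^2q^2),\\
t(\alpha)&=(1-\alpha s^2\nu)t-10\alpha q^2+o(\alpha q^2),\\
|y(\alpha)|^2&=|y|^2+o\big((\alpha s^2+\alpha^2)q^2\big).
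\end{aligned}$$

Adding $\alpha^2Q\xi$ to $(1-\alpha s^2\nu)\xi y$ raises $|\cdot|_1$ by at most $\alpha^2Q|\xi|_1\le1.45\,\alpha^2Q$.

For a lower bound, take $e=\pm1\pm i$ with $\operatorname{Re}(\bar e\xi y)=|\xi y|_1$. The angle between $e$ and $\xi$ is at most $\pi/4+\pi/12=\pi/3$. So the rise is at least $\alpha^2Q\operatorname{Re}(\bar e\xi)\ge\alpha^2Q/\sqrt2$.

Combining these estimates, we obtain

$$\frac{f(x+\alpha d)-f(x)}{q^2}=-A\alpha+B(\alpha)\alpha^2+o(\alpha s^2+\alpha^2), \tag{18}$$

where $A=s^2f(x)^2/q^2+100$ and, by (15),

$$157000\,s^2\le A\le361000\,s^2,\qquad14000\le B(\alpha)\le30000.$$

At $\alpha=1$ the decrease exceeds $10^5q^2>\|z\|^2$, so rule (A) returns $\alpha=1$.

Under rule (E), the expression (18) is at least $-A-o(1)$ on $[0,1]$. At $\alpha=2$ it is at most $-2A+120000+o(1)$, which is smaller. For $\alpha>26$ in the range considered it is positive. So in both cases

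$$1\le\alpha\le26,\qquad10^5q^2\le f(x)-f(x+\alpha d)=O(s^2q^2). \tag{19}$$

*Invariance of $C$.* Let $\vartheta=-\arg y\in[0,\pi/12]$, so that $\operatorname{Im}(1/y)=\sin(2\vartheta)/(2q)$. By (17), the ratio $y(\alpha)/y$ equals $1+o(1)$, and its imaginary part is $-10\alpha q+25\alpha^2q\sin2\vartheta+o(q)$. So $\vartheta$ changes by

$$\alpha q\,\big(10-25\alpha\sin2\vartheta+o(1)\big).$$

This change is $O(q)$. By (19) it is positive on a fixed neighbourhood of $\vartheta=0$. It is negative on a fixed neighbourhood of $\vartheta=\pi/12$, where $25\alpha\sin2\vartheta\ge12.5$. Hence the trial point lies in $C$. At the same time, by (17), $\arg\xi$ increases by $(10+o(1))\alpha q$.

*The sequence.* By (15), (19) and the invariance of $C$, there are $c_0,c_1,c_2>0$ with the following property. If $x_k\in C$ and $S_k^2f(x_k)\le c_0$, then, whichever trial point is chosen, $x_{k+1}\in C$ and

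$$c_1\le\frac1{f(x_{k+1})}-\frac1{f(x_k)}\le c_2S_k^2.$$

Since $S_k^2=o(k)$, we can choose $\rho$ so that $S_k^2\le c_0(1/\rho+c_1k)$ for all $k$. Induction then gives $x_k\in C$ and

$$\frac1{f(x_0)}+c_1k\le\frac1{f(x_k)}\le\frac1{f(x_0)}+c_2kS_k^2\qquad\forall k.$$

This proves the assertion on $kf(x_k)$ and shows that $\operatorname{dist}(x_k,T)\to0$. The increments of $\arg\xi$ are positive and comparable with $f(x_k)$. They tend to zero and have infinite sum, so every point of $T$ is a limit point. □

The second example shows that, under rule (A), the exponent $1/3$ in Theorem 3.1(c) cannot be increased. In particular, part (a) does not extend to arbitrary $\Lambda$.

PROBLEM 4.2. Let $n=1$, let $\ell\ge2$ be an integer, and put

$$\Lambda=\{\lambda\in\mathbb R^2\mid\lambda_2^2/2\le\lambda_1\le1/2\},\qquad\Phi(x)=(-1,x),\qquad\Gamma=\{1\},\qquad\Psi(x)=x^{2\ell}-x^2/2.$$

Then $f(x)=x^{2\ell}$ on $[-1,1]$ and $f>1$ elsewhere. For small $x>0$ put $G=f'(x)$. The points $[a,v+w]$ have the form

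$$\big[-(\lambda_2-x)^2/2-(\lambda_1-\lambda_2^2/2),\ \ \lambda_2-x+G\big].$$

At the nearest point $\lambda_1=\lambda_2^2/2$, and $z$ minimizes $(z-G)^4/4+z^2$. Thus $2z=(G-z)^3$ and $z=(1/2+o(1))G^3$. The corresponding $\lambda$ is active at a point near $x$, so it survives truncation.

Rule (A) accepts $\alpha=1$. So the unmodified method, started from a small $x_0>0$, gives

$$x_{k+1}=x_k-(4\ell^3+o(1))\,x_k^{6\ell-3}.$$

The increments of $x_k^{4-6\ell}$ therefore have a positive limit. Hence $f(x_k)$ has the exact order $k^{-\ell/(3\ell-2)}$, and $\ell/(3\ell-2)\to1/3$ as $\ell\to\infty$.

## 5. Clustering via rescaled codifferentials

Consider the unconstrained minimization of (1) for a norm with a subanalytic unit ball, and let $B^\circ$ be the dual ball. We use the decomposition from DBR,

$$f(x)=\sum_{i,l}|x^l-a^i|-\sum_i\max_r\sum_{l\ne r}|x^l-a^i|.$$

It has the form (2) with $\Phi(x)=(x^l-a^i)_{i,l}$, $\Psi=-\Phi$, $\Lambda=(B^\circ)^{mp}$ and $\Gamma=\Gamma_0^m$, where

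$$\Gamma_0=\operatorname{co}\bigcup_{r=1}^p\{(\gamma^1,\dots,\gamma^p)\in(B^\circ)^p\mid\gamma^r=0\}.$$

So Theorem 3.1 applies whenever $P$ is bounded. For the usual norms more is true, even if there are ties between centres or the minimizers are not isolated.

THEOREM 5.1. *Let the norm in (1) be Euclidean or polyhedral, let $P$ be bounded, and let $\{x_k\}$ be infinite. Then every limit point is a local minimizer of $f$, and assertions* (a) *and* (b) *of Theorem 3.1 hold without the requirement that $\Lambda$ be a polytope. With rule* (A) *and $S_k\equiv\infty$, the sequence converges to a local minimizer $x^*$, and*

$$f(x_k)-f(x^*)=O(q^k),\qquad\|x_k-x^*\|=O(q^k)$$

*for some $q\in(0,1)$.*

*Proof.* Let $x^*$ be a limit point, and let $h\ge f$ be a convex function with $h(x^*)=f(x^*)$. Then $h'(x^*,\cdot)\ge f'(x^*,\cdot)\ge0$, so $x^*$ minimizes $h$. Now $f$ is the minimum of the finitely many convex functions

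$$h_r(x)=\sum_i|x^{r(i)}-a^i|,\qquad r:\{1,\dots,m\}\to\{1,\dots,p\}.$$

Those that equal $f$ at $x^*$ are minimized there, and the others exceed $f(x^*)$ near $x^*$. So $x^*$ is a local minimizer.

Below, $C$ denotes various constants. We shall prove that, for large $k$,

$$\Delta_k\le C\,(|a|+\|v+w_k\|^2)\qquad\forall\,[a,v]\in\underline df(x_k). \tag{20}$$

To this end we choose, from a fixed finite family, convex functions $H_k\ge f$ with $H_k(x_k)=f(x_k)$. A member of the family that occurs infinitely often agrees with $f$ at some limit point. Hence $\min H_k=f_*$ for large $k$. We shall verify two properties:

1. $\operatorname{dist}^2(x,\operatorname{argmin}H_k)\le C\,(H_k(x)-f_*)$ for $x\in P$;
2. $H_k$ has an $|a|$-subgradient $\zeta$ at $x_k$ with $\|\zeta\|\le\|v+w_k\|+C\sqrt{|a|}$.

Together they give $\Delta_k\le|a|+C\|\zeta\|\sqrt{\Delta_k}$, and (20) follows.

*A polyhedral norm.* Here $\Gamma$ has finitely many extreme points. Take $H_k=f_1+(\gamma_k,\Psi)$, which is a polyhedral function. Property 1 follows from the error bound of Hoffman (1952) for linear systems and the boundedness of $P$. Property 2 holds with $\zeta=v+w_k$, because $\Phi$ and $\Psi$ are affine.

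*The Euclidean norm.* No point of $P$ has two equal centres, since one of them could then be moved to infinity without increasing $f$. By compactness there is $\rho>0$ such that the centres of each point of $P$ are at least $2\rho$ apart.

Since $\gamma_k=(\gamma^{il})$ is extreme, for each $i$ there is an index $r(i)$ with $\gamma^{i\,r(i)}=0$. Since $\gamma_k$ is active, $x_k^{r(i)}$ is a centre nearest to $a^i$, and for $l\ne r(i)$ we have

$$\|x_k^l-a^i\|\ge\rho,\qquad\gamma^{il}=\frac{x_k^l-a^i}{\|x_k^l-a^i\|}.$$

Take $H_k=h_r$. If $[a,v]=\bar v(x_k,\lambda)$, then

$$|a|=\sum_{i,l}\big(\|x_k^l-a^i\|-(\lambda^{il},x_k^l-a^i)\big),$$

and all terms of this sum are nonnegative. So the gradient $\zeta$ of the affine function $x\mapsto\sum_i(\lambda^{i\,r(i)},x^{r(i)}-a^i)$ is an $|a|$-subgradient of $h_r$ at $x_k$.

Each term with $l\ne r(i)$ is at least $\rho\|\lambda^{il}-\gamma^{il}\|^2/2$. The $l$-th block of $v+w_k-\zeta$ equals $\sum_{i:\,r(i)\ne l}(\lambda^{il}-\gamma^{il})$. This proves property 2.

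For property 1, take a minimizer $\hat x$ of $h_r$. Choose subgradients $e^i$ of the norm at $\hat x^{r(i)}-a^i$ such that $\sum_{i:\,r(i)=l}e^i=0$ for every $l$. With $u^i=x^{r(i)}-a^i$ we then have

$$h_r(x)-f_*=\sum_i\big(\|u^i\|-(e^i,u^i)\big).$$

Let $R_i$ be the ray $\mathbb R_+e^i$ if $\|e^i\|=1$, and $\{0\}$ otherwise. The $i$-th term vanishes exactly when $u^i\in R_i$. For $u^i\ne0$ it is at least $\operatorname{dist}^2(u^i,R_i)/(2\|u^i\|)$ in the first case, and at least $(1-\|e^i\|)\|u^i\|$ in the second. So on $P$ it is at least $\operatorname{dist}^2(u^i,R_i)/C$. The minimizers of $h_r$ are the solutions of the linear system $u^i\in R_i$, $i=1,\dots,m$, and Hoffman's bound gives property 1.

Thus (20) holds. It gives (5) along the sequence with $\tau=1$ and every $\theta\in[1/2,1)$. By Remark 3.2, assertions (a) and (b) follow. For $S_k\equiv\infty$ and $\theta=1/2$, inequality (12) reads $\Delta_{k+1}\le(1-\kappa_1)\Delta_k$. Under rule (A) we also have $\|x_{k+1}-x_k\|\le(\Delta_k/c)^{1/2}$, which gives the linear rates. □

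REMARK 5.1. Without rescaling, the linear rate fails under rule (A) already for $f(x)=|x|$ on $\mathbb R$, that is, for one datum and one centre. For small $x>0$ the hypodifferential is $\{[x(v-1),v]\mid|v|\le1\}$. This gives $x_{k+1}=x_k-x_k^2/(1+x_k^2)$, and so $kx_k\to1$.

## 6. Conclusions

Under assumption (H), the unmodified method of truncated codifferential descent has the exact worst-case rate $1/k$ for finite maxima, with either step-size rule. For general maxima and the Armijo rule, the critical exponent is $1/3$. The iterates can fail to converge even for polynomial data. With the Armijo rule, one rescaled trial point restores convergence, and for finite maxima a polylogarithmic scale is enough.

Two questions are left open. We do not know whether convergence for finite maxima holds when $\sum1/(kS_k^2)<\infty$ but $\sum1/(kS_k)=\infty$. We have also proved convergence of the iterates only for the Armijo rule, and not for exact line search.

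## References

Absil, P.-A., Mahony, R. and Andrews, B. (2005), Convergence of the iterates of descent methods for analytic cost functions, *SIAM J. Optimization* 16: 531–547.

Bierstone, E. and Milman, P.D. (1988), Semianalytic and subanalytic sets, *Publ. Math. IHÉS* 67: 5–42.

Bochnak, J. and Łojasiewicz, S. (1971), A converse of the Kuiper–Kuo theorem, In: *Proceedings of Liverpool Singularities Symposium I*, Lecture Notes in Mathematics 192, Springer, Berlin, 254–261.

Bolte, J. and Pauwels, E. (2016), Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs, *Mathematics of Operations Research* 41: 442–465.

Demyanov, V.F., Bagirov, A.M. and Rubinov, A.M. (2002), A method of truncated codifferential with application to some problems of cluster analysis, *Journal of Global Optimization* 23: 63–80.

Demyanov, V.F. and Rubinov, A.M. (1995), *Constructive Nonsmooth Analysis*, Peter Lang, Frankfurt am Main.

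Dolgopolik, M.V. (2018), A convergence analysis of the method of codifferential descent, *Computational Optimization and Applications* 71: 879–913.

Dolgopolik, M.V. (2020), The method of codifferential descent for convex and global piecewise affine optimization, *Optimization Methods and Software* 35: 1191–1222.

van den Dries, L. and Miller, C. (1996), Geometric categories and o-minimal structures, *Duke Math. J.* 84: 497–540.

Hoffman, A.J. (1952), On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards* 49: 263–265.

Le Thi, H.A., Huynh, V.N. and Pham Dinh, T. (2026), Finding directional stationary points of DC programs, arXiv:2605.15838.

Miller, C. (1994), Expansions of the real field with power functions, *Annals of Pure and Applied Logic* 68: 79–94.

Pauwels, E. (2016), The value function approach to convergence analysis in composite optimization, *Operations Research Letters* 44: 790–795.

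Xu, J., Li, G. and Pong, T.K. (2026), Kurdyka–Łojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods, arXiv:2610.26263.
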